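\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\phi}{\varphi}
\newcommand{\V}{\mathcal{V}}
\newcommand{\plan}{\mathcal{P}}
\newcommand{\en}{\mathit{en}}
\newcommand{\pf}{\mathit{pf}}
\newcommand{\nc}{\mathit{nc}}
\newcommand{\intd}{\mathit{in}}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\Finish}{\mathit{Finish}}

\title{Causality and Responsibility in Monotone Models:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The failure of a team plan can be analysed with a causal model whose
equations contain no negations. Alechina, Halpern and Logan proved that in
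such models a cause can be found and recognised in polynomial time, whereas
deciding whether an event is part of a cause, or has at least a given degree
of responsibility, is NP-complete. We give a short proof of this theorem,
including its restrictions on the hard instances. An event is part of a cause
exactly when its variable is pivotal, so the lower bounds need no reasoning
about minimality, and one calculation serves for both success and failure. We
also give short proofs of their completeness results for arbitrary models and
for team plans, repairing the latter, and show that their result on
conjunctive models needs an extra hypothesis unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\noindent\textbf{Keywords:} Causality; responsibility; monotone models; team
plans

\section{Introduction}

When several agents share a job and the job is not done, it need not be clear
whose omissions mattered. Suppose that a shipment misses its boat, and that
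neither the packer nor the driver came to work. Neither of them could have
saved the shipment alone. But once we imagine the packer at work, everything
turns on the driver, and this seems a good reason to count the driver's
absence as part of the cause.

Alechina, Halpern and Logan \cite{AHL} study such questions with Halpern's
modified definition of causality \cite{Hal15} and the degree of responsibility
of Chockler and Halpern \cite{CH}. They observe that team plans give rise to
\emph{monotone} causal models. Their main theorem \cite[Theorem 5.2]{AHL}
determines the complexity of causal questions in these models. Much of its
proof is concerned with the requirement that a cause be minimal. One direction
of the reduction builds a cause and verifies its minimality, and the other
rules out a hypothetical cause by cases. Responsibility is handled by counting
conjuncts, and causes of failure call for a parallel argument.

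We know of no other proof of the whole theorem, although parts of it have
appeared in neighbouring settings. Caltais et al.\ \cite{CLS} classify the
causes in fault trees and show that, for the modified definition, they can be
recognised in polynomial time. Du and Chen \cite{DC} show that nothing need be
held fixed in their monotone models, a fact also noted in \cite{AHL}. Huang et
al.\ \cite{Huang} study the analogous problem of whether a feature occurs in a
minimal explanation, for monotone classifiers among others. In work on circuits
\cite{CHK} and on Datalog \cite{TS}, a cause is \emph{defined} to be an input
on which the outcome turns after some other inputs are changed. With that
definition, Thapa and Staab \cite{TS} obtain NP-hardness very quickly, using a
program with negation.

In this paper we make the reasoning about the driver the basis of the proof.
A single comparison between solutions of the equations shows that the causes
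are the minimal members of an upward-closed family of sets. This gives the
upper bounds. It also shows that a variable occurs in a cause iff it is
\emph{pivotal}: adding it to some set outside the family gives a set inside.
For the hard instances, this just means that a formula depends on the variable,
a property that mentions neither minimality nor the actual outcome. The four
lower bounds (part of a cause and responsibility, each for success and for
failure) then follow from one substitution.

The ingredients are not new. The link between pivotal variables and minimal
sets is standard for monotone Boolean functions (see \cite{Crama,CLS}), as is
finding a minimal set by deletion (see \cite{MJ}). Our hard formulas are those
of \cite{AHL}, whose shape the theorem prescribes; they use a renaming of
negative literals due to Goldsmith, Hagen and Mundhenk \cite{GHM}. Our
contribution to the main theorem is the shorter argument, which consists of
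Lemma~\ref{lem} and the proof of Theorem~\ref{thm:main}, and assumes only that
3SAT is NP-complete \cite{Cook}.

Section~\ref{sec:defs} gives the causal definitions, and
Section~\ref{sec:plans} describes team plans, which are needed only for the
final application. Section~\ref{sec:complexity} proves the main theorem and
treats the other three complexity theorems of \cite{AHL}.
Section~\ref{sec:conc} concludes.

\section{Causality and Responsibility}\label{sec:defs}

We use the definitions of \cite{Hal15,Hal16}, as in \cite{AHL}. A \emph{causal
model} $M$ has exogenous variables, a finite set $\V$ of endogenous variables,
and an equation for each variable in $\V$. Models are acyclic: $\V$ is ordered
so that each equation computes its variable from exogenous and earlier
variables. A \emph{context} $\vec u$, which sets the exogenous variables, thus
determines a unique solution. We call the values in this solution
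\emph{actual}.

An \emph{intervention} $\vec Y\gets\vec y$ replaces the equations of distinct
variables $\vec Y\subseteq\V$ by the constants $\vec y$. If $\phi$ is a Boolean
combination of events $X=x$ with $X\in\V$, then
$(M,\vec u)\models[\vec Y\gets\vec y]\phi$ means that $\phi$ holds in the
resulting solution. As usual, we assume that the order is given and that the
equations can be evaluated in polynomial time, so that this can be checked in
polynomial time.

\begin{definition}
The conjunction $\vec X=\vec x$ is a \emph{cause} of $\phi$ in $(M,\vec u)$ if:
\begin{description}
\item[AC1.] Both $\vec X=\vec x$ and $\phi$ hold in $(M,\vec u)$.
\item[AC2.] For some values $\vec x'$ and some
$\vec W\subseteq\V\setminus\vec X$, with actual values $\vec w$, we have
$(M,\vec u)\models[\vec X\gets\vec x',\vec W\gets\vec w]\neg\phi$.
\item[AC3.] No proper subconjunction satisfies AC1 and AC2.
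\end{description}
The pair $(\vec W,\vec x')$ is a \emph{witness}, and each conjunct of
$\vec X=\vec x$ is \emph{part of a cause}.
\end{definition}

\begin{definition}
The \emph{degree of responsibility} of $X=x$ for $\phi$ is the largest value of
$1/(|\vec X|+|\vec W|)$ over causes $\vec X=\vec x$ that contain $X=x$ and
their witnesses. It is $0$ if there is no such cause.
\end{definition}

The \emph{degree of blame} is the expectation of this quantity under a given
distribution on pairs $(M,\vec u)$. Since $\vec X$ and $\vec W$ are disjoint,
\begin{equation}\label{eq:threshold}
X=x\text{ is part of a cause iff its degree of responsibility is at least }
1/|\V|.
\end{equation}
So every lower bound for being part of a cause is also one for responsibility.

\section{Team Plans as Causal Models}\label{sec:plans}

We recall the translation of \cite{AHL}. A \emph{team plan} $\plan$ has a finite
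set of tasks, each with sets of literals as its preconditions and
postconditions. The tasks are partially ordered, with $\Start$ first and
$\Finish$ last, and every other task is assigned to an agent. A task
\emph{clobbers} a literal $\ell$ if the complementary literal $\bar\ell$ is one
of its postconditions. A task $s$ \emph{establishes} a precondition $\ell$ of
$t$ if $s$ precedes $t$, $\ell$ is a postcondition of $s$, and every clobberer
of $\ell$ precedes $s$ or follows $t$.

Let $\mathit{est}(t)$ be the family of minimal sets of tasks that establish all
the preconditions of $t$; it is required to be nonempty. Let
$\mathit{clob}(t)$ consist of the pairs $(s,t')$ such that $s$ belongs to one
of these sets and establishes a precondition of $t$ that $t'$ clobbers.

The model $M_\plan$ has binary variables $\intd(t)$ (the assigned agent intends
to do $t$), $\nc(s,t',t)$ ($t'$ is not done between $s$ and $t$), $\en(t)$ ($t$
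is enabled) and $\pf(t)$ ($t$ is performed). The first two kinds are set
directly by the context, and
\[
\pf(t)=\en(t)\wedge\intd(t),\qquad
\en(t)=\bigvee_{E\in\mathit{est}(t)}\ \bigwedge_{s\in E}
\Bigl(\pf(s)\wedge\bigwedge_{(s,t')\in\mathit{clob}(t)}\nc(s,t',t)\Bigr).
\]
Empty conjunctions have value $1$, and $\Start$ and $\Finish$ need no
intention. If the number of preconditions per task is bounded, as is assumed
for the upper bounds in \cite{AHL}, then $M_\plan$ can be built in polynomial
time.

The plan \emph{fails} if $\pf(\Finish)=0$. The degree of responsibility of an
\emph{agent} for the failure is the largest value of $m/(|\vec X|+|\vec W|)$
over causes of the failure and their witnesses, where $m$ is the number of that
agent's intention variables in $\vec X$.

\section{The Complexity of Causality}\label{sec:complexity}

A formula is \emph{monotone} if it is built from events $X=1$ using $\wedge$
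and $\vee$. A model is \emph{monotone} if its variables are binary and its
equations use only $\wedge$ and $\vee$. Either is \emph{conjunctive} if, in
addition, it does not use $\vee$. A model is \emph{trivial} if only exogenous
variables occur on the right-hand sides of its equations. Throughout, let
\[
\psi=\bigwedge_{i=1}^n(X_i=1\vee Y_i=1),\qquad n\ge1.
\]
Instances of 3SAT have at least one clause and no empty clause.

We start with arbitrary formulas. The following is the new part of
\cite[Theorem 5.1]{AHL}; the remaining part is quoted there from \cite{Hal15}.
The reduction is essentially the one in \cite{AHL}, which adapts \cite{ACHI}.
It is quickest to verify when read as Eiter and Gottlob's reduction for minimal
models \cite{EG}. Nothing later depends on it.

\begin{theorem}\label{thm:general}
It is $\Sigma_2^p$-complete to decide whether $X=x$ is part of a cause of
$\phi$ in $(M,\vec u)$, and to decide whether its degree of responsibility is
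at least $1/k$.
\end{theorem}

\begin{proof}
For membership, guess a cause containing $X=x$ and a witness, of total size at
most $k$ for the second problem. AC1 and AC2 can then be checked in polynomial
time, and AC3 is a co-NP condition.

For hardness, we reduce from the $\Sigma_2^p$-complete problem of deciding
whether $\exists x_1\dots x_n\,\forall\vec z\,\theta(\vec x,\vec z)$ is true,
where $\theta$ is propositional \cite{Stock}. Take binary variables
$A,\vec X,\vec Y,\vec Z$, each equal to an exogenous variable $U$, in the
context $U=0$. Put
\[
\chi=\psi\wedge\bigl(\neg\theta(\vec X,\vec Z)\vee(A=1\wedge\vec Z=\vec1)\bigr).
\]
Identify an assignment with its set of true variables. The actual assignment
$\emptyset$ falsifies $\chi$, and the interventions that AC2 allows for a set
$S$ produce exactly the subsets of $S$. So the causes of $\neg\chi$ are the
conjunctions $S=\vec0$ with $S$ a minimal set satisfying $\chi$. For an
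assignment $\tau$ to $\vec x$, let
$T_\tau=\{X_i:\tau(x_i)=1\}\cup\{Y_i:\tau(x_i)=0\}$.

Suppose that $\forall\vec z\,\theta(\tau,\vec z)$ holds. The set
$T_\tau\cup\vec Z\cup\{A\}$ satisfies $\chi$. A subset satisfying $\chi$
contains $T_\tau$ because of $\psi$, hence satisfies $\theta$, and hence
contains $\vec Z\cup\{A\}$. So the set is minimal, and $A=0$ is part of a cause.

Conversely, let $S$ be a minimal set satisfying $\chi$, with $A\in S$. Then
$\vec Z\subseteq S$, or $A$ could be dropped. Also $T_\tau\subseteq S$ for some
$\tau$, because of $\psi$. For every $Z'\subseteq\vec Z$, the proper subset
$T_\tau\cup Z'$ of $S$ satisfies $\psi$ but not $\chi$, so it satisfies
$\theta$. Thus $\forall\vec z\,\theta(\tau,\vec z)$ holds. Hardness for
responsibility follows from \eqref{eq:threshold}.
\end{proof}

We now turn to the main theorem. Let $M$ and $\phi$ be monotone, and let
$b\in\{0,1\}$ be the truth value of $\phi$ in $(M,\vec u)$. The \emph{outcome}
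is $\phi$ if $b=1$ and $\neg\phi$ if $b=0$. Call $S\subseteq\V$
\emph{decisive} if setting all its members to $1-b$ changes the truth value of
$\phi$. Call $X$ \emph{pivotal} if, for some $S$, the set $S\cup\{X\}$ is
decisive and $S$ is not.

\begin{lemma}\label{lem}
\leavevmode
\begin{enumerate}
\item[(i)] Every superset of a decisive set is decisive.
\item[(ii)] The causes of the outcome are exactly the conjunctions $S=\vec b$
with $S$ a minimal decisive set. Each has a witness with $\vec W=\emptyset$.
\item[(iii)] $X=b$ is part of a cause of the outcome iff $X$ is pivotal.
\end{enumerate}
\end{lemma}

\begin{proof}
Exchanging $0$ with $1$ and $\wedge$ with $\vee$ if necessary, assume that
$b=0$. Let $v^S$ be the solution under $S\gets\vec1$, so that $S$ is decisive
iff $v^S$ satisfies $\phi$. We claim:
\begin{quote}
$(*)$ If an intervention sets to $1$ only variables that are $1$ in $v^S$, then
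its solution $v$ satisfies $v\le v^S$.
\end{quote}
Otherwise, take the first $Y$ with $v(Y)=1$ and $v^S(Y)=0$. Neither
intervention sets $Y$, so its equation holds in both solutions. Its arguments
are no larger in $v$ than in $v^S$, contradicting monotonicity.

By $(*)$, $R\subseteq S$ implies $v^R\le v^S$. This proves (i). Taking
$R=\emptyset$ shows that a variable whose actual value is $1$ is $1$ in every
$v^S$.

For (ii), it follows that $(*)$ applies to every intervention that AC2 allows
for $S$. So $S$ satisfies AC2 iff it is decisive, and then $\vec W=\emptyset$
will do. Hence the causes are the minimal decisive sets, with their actual
values. These values are all $0$: if $Y\in S$ has actual value $1$, then $(*)$
gives $v^S\le v^{S\setminus\{Y\}}$, so $Y$ can be dropped.

For (iii), if $X$ lies in a minimal decisive set $R$, take
$S=R\setminus\{X\}$. Conversely, if $S\cup\{X\}$ is decisive and $S$ is not,
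then a minimal decisive subset of $S\cup\{X\}$ contains $X$, by (i).
\end{proof}

\begin{theorem}[{\cite[Theorem 5.2]{AHL}}]\label{thm:main}
For monotone models $M$, contexts $\vec u$ and monotone formulas $\phi$:
\begin{enumerate}
\item[(a)] If $\phi$ holds, a cause $\vec X=\vec1$ of $\phi$ can be found in
polynomial time.
\item[(b)] If $\neg\phi$ holds, a cause $\vec X=\vec0$ of $\neg\phi$ can be
found in polynomial time.
\item[(c)] It is decidable in polynomial time whether $\vec X=\vec1$ is a cause
of $\phi$, and likewise for $\vec X=\vec0$ and $\neg\phi$.
\item[(d)] It is NP-complete to decide whether $X=1$ is part of a cause of
$\phi$, and likewise for $X=0$ and $\neg\phi$.
\item[(e)] It is NP-complete to decide, given $k$, whether $X=1$ has degree of
responsibility at least $1/k$ for $\phi$, and likewise for $X=0$ and
$\neg\phi$.
\end{enumerate}
All four problems in (d) and (e) remain NP-hard when $M$ is trivial and
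$\phi=\psi\wedge(\phi'\vee X=1)$, where $\phi'$ is a monotone DNF formula over
$X_1,\dots,X_n,Y_1,\dots,Y_n$.
\end{theorem}

\begin{proof}
Decisiveness can be tested in polynomial time. By Lemma~\ref{lem}(i) and (ii),
$S=\vec b$ is a cause of the outcome iff $S$ is decisive and deleting any one
variable makes it indecisive. Since only the outcome can have a cause, this
gives (c). For (a) and (b), start with the decisive set $\V$, and delete
variables one at a time for as long as some deletion leaves a decisive set. For
membership in NP in (d) and (e), guess a cause containing $X$ and check it by
(c). In (e), require it to have at most $k$ variables; this is correct because
$\vec W$ can be taken empty.

For hardness, let $\theta$ be an instance of 3SAT over $x_1,\dots,x_n$. Write
$\neg\theta$ in DNF by De Morgan's laws, and obtain $\phi'$ by replacing the
literals $x_i$ and $\neg x_i$ with $X_i=1$ and $Y_i=1$, respectively. Let
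$\phi=\psi\wedge(\phi'\vee X=1)$, and let $M$ make each of its $2n+1$
endogenous variables equal to an exogenous variable $U$.

Fix either context $U=b$. Then $\phi$ has truth value $b$, and every assignment
to $\V$ arises by setting some variables to $1-b$. So $X$ is pivotal iff $\phi$
depends on $X$, that is, iff $\psi\wedge\neg\phi'$ is satisfiable. Now $\psi$
says that $Y_i\ge1-X_i$ for all $i$, and lowering $Y_i$ cannot falsify
$\neg\phi'$. We may therefore substitute $Y_i=1-X_i$, which turns
$\psi\wedge\neg\phi'$ into $\theta$. By Lemma~\ref{lem}(iii), $X=b$ is part of
a cause of the outcome iff $\theta$ is satisfiable. This proves (d), and (e)
follows from \eqref{eq:threshold}.
\end{proof}

The lemma also bears on conjunctive models and formulas, for which
\cite[Theorem 5.3]{AHL} states that responsibility and blame can be computed in
polynomial time. The proof there takes $\neg\phi$ to have a unique cause. But
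with the equations $Y=U$ and $Z=Y$ and the context $U=0$, both $Y=0$ and $Z=0$
are causes of $\neg(Z=1)$. In fact, this half of the statement is false unless
$\mathrm{P}=\mathrm{NP}$. We show this by adapting the familiar encoding of
satisfiability by paths with forbidden pairs \cite{GMO}; compare also the link
between minimal separators and chordless paths in \cite{Kenig}.

\begin{proposition}\label{prop:conj}
Deciding whether $X=0$ is part of a cause of $\neg\phi$ is NP-hard even when
$M$ and $\phi$ are conjunctive.
\end{proposition}

\begin{proof}
Given an instance $\theta$ of 3SAT, arrange variables in layers: first
$\{X_{x_i},X_{\neg x_i}\}$ for $i=1,\dots,n$, then $\{X\}$, and then
$\{X_{C,\ell}:\ell\in C\}$ for each clause $C$. Draw all arcs from each layer
to the next, and add a \emph{shortcut} from $X_{\bar\ell}$ to each
$X_{C,\ell}$. The variables of the first layer equal $U$, and the context is
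$U=0$. Every other variable is the conjunction of its in-neighbours. Let $\phi$
say that the whole last layer is $1$. Then $S$ is decisive iff it meets every
path from the first layer to the last.

Suppose that $S\cup\{X\}$ is decisive and $S$ is not. Some such path avoids
$S$, and it passes through $X$. It therefore uses no shortcut, and so selects
an assignment and one literal from each clause. If a selected literal were
false under the assignment, a shortcut would give a path avoiding $S\cup\{X\}$.
So $\theta$ is satisfiable.

Conversely, a satisfying assignment and a true literal from each clause give a
path through $X$ in which no two variables are joined by a shortcut. The set
$S$ of variables off this path shows that $X$ is pivotal. Now apply
Lemma~\ref{lem}(iii).
\end{proof}

The cases that matter for the application survive. Call a variable an
\emph{ancestor} if it occurs in $\phi$ or in the equation of an ancestor. If
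$\phi$ is true, a set is decisive iff it contains an ancestor, so the causes
are the single endogenous ancestors. If $\phi$ is false, suppose that causes
may be drawn only from a given set of variables with no endogenous arguments,
such as the intentions. (A comment in the \LaTeX\ source of \cite{AHL} suggests
a restriction of this kind.) A decisive set of these variables must contain
those among them that are ancestors with value $0$, and the rest have no
effect. So there is only one candidate cause to test. In both cases
responsibility can be computed in polynomial time, and so can blame for an
explicitly listed distribution.

Finally, we consider team plans. The reduction for \cite[Theorem 5.4]{AHL} has
a task $t_{W_i}$ for each conjunct of $\psi$ and a task $t_X$ for $X$. There
the set of all the variables $\pf(t_{W_i})$ is not decisive, but becomes so on
adding $\intd(t_X)$. Thus, if performance variables may occur in causes, as
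they may in that proof, then $\intd(t_X)=0$ is part of a cause whatever the
input formula. The theorem is nevertheless true, by a different reduction.

\begin{theorem}\label{thm:plans}
Given $(M_\plan,\vec u)$, it is NP-complete to decide whether $\intd(t)=0$ is
part of a cause of the failure of $\plan$, and to decide whether an agent's
degree of responsibility for the failure is at least $m/k$. Hardness holds with
two agents and at most three preconditions per task, whether or not causes are
restricted to intention variables.
\end{theorem}

\begin{proof}
For membership, guess a suitable cause and check it by
Theorem~\ref{thm:main}(c). By Lemma~\ref{lem}(ii), we may take
$\vec W=\emptyset$.

For hardness, given an instance $\theta$ of 3SAT over $x_1,\dots,x_n$, use the
following tasks and context.
\[
\begin{array}{l|l|l|c}
\text{task}&\text{preconditions}&\text{postconditions}&\text{intention}\\ \hline
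\Start&\text{none}&\text{none}&\\
t_0&\text{none}&p_0&0\\
s_\ell\ \text{ for each literal }\ell&\text{none}&q_\ell&0\\
t_\ell\ \text{ for }\ell\in\{x_i,\neg x_i\},\ 1\le i\le n&p_{i-1},\ q_\ell&p_i&1\\
t_C\ \text{ for each clause }C&q_{\bar\ell}\ \text{ for all }\ell\in C&p_n&1\\
\Finish&p_n&\text{none}&
\end{array}
\]
Order the tasks by rows, with the $t_\ell$ in order of increasing $i$. Assign
$t_0$ to agent $a$, and all other tasks that need an agent to a second agent.
There are no clobberers.\footnote{If $\Start$ is required to make every atom
false, give the resulting $\nc$ variables the value $1$. The argument is
unchanged.} The plan fails in this context. We show that $X=\intd(t_0)$ is
pivotal iff $\theta$ is satisfiable.

Let $\tau$ be a satisfying assignment, viewed as a set of literals, and let
$S=\{\intd(s_\ell):\ell\in\tau\}$. Under $S\gets\vec1$, no $t_C$ is enabled,
since $\tau$ satisfies $C$, and no $t_\ell$ is enabled, since $t_0$ is not
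performed. If we also set $X$ to $1$, then $t_0$, the tasks $t_\ell$ with
$\ell\in\tau$, and $\Finish$ are all performed. So $X$ is pivotal, and a
minimal decisive subset of $S\cup\{X\}$ gives a cause that contains $X$ and
consists only of intentions.

Conversely, suppose that $S\cup\{X\}$ is decisive and $S$ is not, where $S$ may
contain any variables. Compare the solutions obtained by setting these two sets
to $1$. Any variable other than $X$ on which they differ has an argument on
which they differ. Tracing back from $\pf(\Finish)$ to $X$, we find for each
$i$ a literal $\ell_i\in\{x_i,\neg x_i\}$ such that they differ on
$\en(t_{\ell_i})$. This variable is not in $S$ and is $1$ in one solution, so
$\pf(s_{\ell_i})=1$ in that solution. As $X$ does not affect $\pf(s_{\ell_i})$,
it is $1$ in both. If the assignment $\{\ell_1,\dots,\ell_n\}$ falsified a
clause $C$, then $t_C$, and hence $\Finish$, would be performed under
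$S\gets\vec1$. But $S$ is not decisive, so the assignment satisfies $\theta$.

Lemma~\ref{lem}(iii) gives the first lower bound. For the second, $X$ is the
only intention of $a$, so $a$ has degree of responsibility at least $1/|\V|$
iff $X=0$ is part of a cause.
\end{proof}

\section{Conclusions}\label{sec:conc}

In a monotone model, causes are minimal decisive sets and their parts are
pivotal variables. The first description yields the upper bounds in the theorem
of Alechina, Halpern and Logan, and the second yields the lower bounds. Testing
for pivotality also makes it easy to account for interventions on intermediate
variables. These do not change the NP-completeness result for team plans, but
in conjunctive models they turn a polynomial-time problem into an NP-hard one.
Applications should therefore specify which variables may occur in a cause.

\end{document}
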